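# Excess Risk of Asynchronous SGD with Hölder Gradients: The Shape of the Delay Distribution Changes the Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng et al. (NeurIPS 2024) bounded the excess generalization error of asynchronous SGD (ASGD) on low-noise convex problems with $\alpha$-Hölder gradients in terms of the average delay. We ask how small this error can be made when the delays are i.i.d. with mean $M-1$. We consider $0<\alpha<1$ and the averaged iterate of unprojected ASGD with a constant learning rate, after $K=O(n)$ steps on $n$ examples. Our lower bounds require $C\ln^3K\le M\le K/C$.

The answer is not determined by the mean. Suppose the delays are rescaled copies of a variable $X$ with finite moments and $\mathbb P(X\le t)=O(t^s)$ for some $s>1$. Then the optimally tuned worst-case error is $\Theta((M/K)^{(1+\alpha)/2})$. This covers Gamma laws of every shape larger than one. At shape one, where the delays are geometric, the rate changes. We prove the lower bound

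$$\Big(\frac{M^{\theta}}{K}\Big)^{\frac{1+\alpha}{2}}+\frac MK,\qquad \theta=\frac{2+2\alpha}{3+5\alpha},$$

and a matching upper bound for $\alpha>\sqrt5-2\approx0.236$. For smaller $\alpha$, we prove the upper bound with $2/(3+\alpha)<\theta+0.03$ in place of $\theta$.

## 1 Introduction

Asynchronous training saves waiting time by applying stale gradients. Its guarantees usually summarize staleness by one number, such as the maximum or the average delay.

Deng et al. [1] gave the first generalization analysis of ASGD without smoothness. They consider projected ASGD on convex losses with $\alpha$-Hölder gradients and zero optimal risk, run for $K\asymp n$ steps. Their Theorem 5 bounds the excess generalization error by $O(\bar\tau^{-1/2}+n^{-(1+\alpha)/2})$ when the average delay satisfies $\bar\tau\le K^{\min\{1/3,\,\alpha/(3-2\alpha)\}}$. This bound decreases with the delay and is never smaller than $K^{-1/6}$. It leaves open how far the error can be reduced, and whether the average delay is the right parameter.

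We address both questions for i.i.d. delays with mean $M-1$. We keep the low-noise Hölder setting, with $0<\alpha<1$ and $K=O(n)$, and study unprojected ASGD with a constant learning rate and uniform averaging. The lower bounds assume $C\ln^3K\le M\le K/C$.

- **The mean gives the exact rate when very short delays are rare.** For every delay shape of finite variance, tuned ASGD has error $O((M/K)^{(1+\alpha)/2})$. A two-dimensional example shows that this is tight for fixed delays, log-normal delays, and Gamma delays of any shape larger than one.
- **Geometric delays admit a different lower bound.** We construct one problem on which every constant learning rate has error $\Omega((M^\theta/K)^{(1+\alpha)/2}+M/K)$.
- **This lower bound is attained for $\alpha>\sqrt5-2$.** The proof exchanges blocks of stale gradients at all dyadic time scales. For smaller $\alpha$, the exponent is determined to within $0.03$.

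For example, take $\alpha=1/2$ and $K$ large relative to $M$. The rate is $M^{3/4}K^{-3/4}$ for Gamma delays of shape $1.01$, and $M^{9/22}K^{-3/4}$ for shape $1$.

## 2 Related Work

**Asynchronous optimization.** For Lipschitz convex losses, delayed subgradient methods have error $O(\sqrt{M/K})$ [11, 14]. For smooth losses with bounded delays, the delay term is linear in the delay [2, 16]. The oracle lower bounds for delayed updates in [2, 17] concern fixed delays. Attia et al. [3] obtain guarantees in terms of delay quantiles by modifying the algorithm. They also use a burst of stale gradients to rule out large fixed learning rates, and our Lemma 4(b) uses the same mechanism.

Mitliagkas et al. [12] derived geometric staleness from exponential computation times and showed that it acts as momentum in expectation. We use their model. Giladi et al. [6] studied linear stability under random delays. We know of no earlier matching bounds for ASGD with $0<\alpha<1$.

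**Generalization.** Deng et al. [4] analyzed delayed SGD on quadratics. Lei and Ying [9] developed the stability analysis for Hölder gradients on which [1] builds. We pass from training error to test error through the examples that have not been drawn, an idea of Koren et al. [8].

**Techniques.** We use virtual iterates [10, 16], the telescoping argument for heavy-ball methods [5], and the antisymmetry identity for exchangeable pairs [15]. Our high-dimensional example starts from a smoothed maximum of coordinates, as in [7, 13]. Theorem 1 is a routine combination of known tools. The main results are Theorems 2–4.

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{clip}(t;a,b)$ for the projection of $t$ onto $[a,b]$. The sample $\mathcal S=\{z_1,\dots,z_n\}$ is i.i.d. The population and empirical risks are $F(w)=\mathbb E_zf(w;z)$ and $F_{\mathcal S}(w)=\frac1n\sum_if(w;z_i)$.

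ASGD, which is recursion (2) of [1], and its output are

$$w_{k+1}=w_k-\eta\nabla f(w_{k-\tau_k};z_{i_k}),\qquad \bar w=\frac1K\sum_{k=1}^Kw_k. \tag{1}$$

The indices $i_k$ are i.i.d. uniform on $\{1,\dots,n\}$, and $w_k=w_1$ for $k\le1$. We say that step $k$ *reads* $w_{k-\tau_k}$.

**Assumption 1 (Losses).** Let $0<\alpha<1$. Each $f(\cdot;z)$ is non-negative and convex on $\mathbb R^d$, and $\|\nabla f(w;z)-\nabla f(v;z)\|\le\beta\|w-v\|^\alpha$. Some $w^*$ satisfies $F(w^*)=0$ and $\|w_1-w^*\|\le R$.

The excess generalization error is then $\epsilon_{\text{ex-gen}}=\mathbb EF(\bar w)$. We normalize $\beta=R=1$. The general case follows by multiplying errors by $\beta R^{1+\alpha}$ and learning rates by $R^{1-\alpha}/\beta$.

**Assumption 2 (Delays and budget).** The *shape* $X\ge0$ is a fixed random variable with mean one and finite variance. The delays are $\tau_k=\lfloor\Lambda X_k\rfloor$, where $\Lambda\ge1$ and the $X_k$ are i.i.d. copies of $X$, independent of the sample and the indices. With $M=1+\mathbb E\tau_k\in[\Lambda,\Lambda+1]$, we have $n\ge2$ and $M\le K\le c_0n$.

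Both assumptions hold throughout. Constants in $\lesssim,\gtrsim,\asymp$ and the constant $C$ depend only on $\alpha$, $c_0$ and the law of $X$.

**Definition 1.** The delays are *geometric* if $X$ is exponential, so that $\mathbb P(\tau_k\ge j)=(1-1/M)^j$. The shape is *thin at zero* if all moments of $X$ are finite and $\mathbb P(X\le t)=O(t^s)$ for some $s>1$.

Constant, shifted exponential and log-normal shapes are thin at zero. So are Gamma and Weibull laws with shape parameter larger than one.

**Lemma 1.** *If $\eta\le1$, then $\epsilon_{\text{ex-gen}}\lesssim\mathbb EF_{\mathcal S}(\bar w)+1/K$.*

## 4 Excess Generalization Error Bounds

The proofs for this section are in Appendix B. In Lemmas 2 and 3, expectations are conditional on $\mathcal S$. Let $\mathcal F_k$ be generated by the delays and indices before step $k$, and put

$$h_k=\nabla f(w_{k-\tau_k};z_{i_k}),\qquad v_k=\mathbb E[h_k\mid\mathcal F_k],\qquad g_k=\nabla F_{\mathcal S}(w_k),$$

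$$\varepsilon=\frac1K\Big(M+\sum_{k=1}^K\mathbb EF_{\mathcal S}(w_k)\Big),\qquad \sigma=\varepsilon^{\alpha/(1+\alpha)}.$$

### 4.1 Arbitrary Delay Shapes

**Lemma 2.** *Let $\eta\le1/M$ and $p_k=\sum_{j\ge1}\mathbb P(\tau_1\ge j)g_{k-j}$. Then*

$$\varepsilon\lesssim\frac1{\eta K}+\eta\sigma^2+\max\{Q,0\},\qquad Q=\frac\eta K\sum_{k=1}^K\mathbb E\langle g_k,p_k\rangle .$$

**Theorem 1.** *If $\eta\le1/M$, then the following bound holds with $D=M$:*

$$\epsilon_{\text{ex-gen}}\lesssim\frac1{\eta K}+(\eta D)^{\frac{1+\alpha}{1-\alpha}}. \tag{2}$$

### 4.2 Geometric Delays

For geometric delays, $p_k=(M-1)v_{k-1}$, and most of $Q$ telescopes. What remains is the correlation between a gradient and the noise of the preceding step,

$$I_k=\mathbb E\langle g_{k+1},v_k-h_k\rangle .$$

The next lemma bounds it using the fact that $w_{k+1}$ depends only weakly on the order in which recent stale gradients arrived.

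**Lemma 3.** *Let the delays be geometric, $\alpha>\sqrt5-2$, $\eta\le1/M$ and $u=(\eta M^\theta)^{1/(1-\alpha)}$. Then*

$$\frac{\eta M}K\sum_{k=1}^{K-1}I_k\lesssim\frac MK+(u^{1-\alpha}\sigma)^{1+\alpha}+u\sigma .$$

**Theorem 2.** *Let the delays be geometric and $\eta\le1/M$.*

*(a) If $\alpha>\sqrt5-2$, then (2) holds with $D=M^\theta$, where $\theta=\frac{2+2\alpha}{3+5\alpha}$.*

*(b) For every $\alpha\in(0,1)$, (2) holds with $D=M^{2/(3+\alpha)}$.*

**Corollary 1.** *Whenever (2) holds, the choice $\eta=\min\{1/M,\ D^{-(1+\alpha)/2}K^{-(1-\alpha)/2}\}$ gives*

$$\epsilon_{\text{ex-gen}}\lesssim(D/K)^{(1+\alpha)/2}+M/K .$$

These bounds need neither a bounded domain nor bounded gradients.

## 5 Lower Bounds

In this section, $C\ln^3K\le M\le K/C$ for a sufficiently large $C$. The proofs are in Appendix C. Two one-dimensional problems handle extreme learning rates.

**Lemma 4.** *(a) For each $\eta_0>0$, there is a problem with $\epsilon_{\text{ex-gen}}\gtrsim\min\{1,1/(\eta_0K)\}$ for all $\eta\le\eta_0$ and all delays.*

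*(b) For geometric delays, there is a problem with $\epsilon_{\text{ex-gen}}\gtrsim\eta M^2/K$ for all $\eta\ge64/M$.*

**Remark 1.** The analogue of the learning rate in [1] is $\eta=1/(M\sqrt K)$. For $M\le\sqrt K$, Theorem 1 and Lemma 4(a) show that its worst-case error is $\Theta(M/\sqrt K)$. Thus this error increases with the delay.

### 5.1 Geometric Delays

**Theorem 3.** *Let the delays be geometric and $0<\alpha<1$. There is a problem satisfying Assumption 1, in dimension $2K+3$, such that for every constant $\eta>0$,*

$$\epsilon_{\text{ex-gen}}\gtrsim(M^\theta/K)^{(1+\alpha)/2}+M/K .$$

In the main part of this problem, all coordinates must be lowered, but each new example raises one of them. The gradient then concentrates on the recently raised coordinates. Because of the delays, these stay raised until others replace them, so the remaining coordinates make almost no progress.

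### 5.2 Shapes That Are Thin at Zero

**Theorem 4.** *Let the shape be thin at zero and $0<\alpha<1$. There is a two-dimensional problem satisfying Assumption 1 such that for every constant $\eta>0$,*

$$\epsilon_{\text{ex-gen}}\gtrsim(M/K)^{(1+\alpha)/2}.$$

Here the iterate descends a gentle slope into a steep wall. It stays in the wall long enough to be thrown far back, and the cycle repeats.

Combining the upper and lower bounds gives the following.

**Corollary 2.** *Let $\mathcal R$ be the worst-case error under Assumption 1, minimized over constant learning rates. For $C\ln^3K\le M\le K/C$,*

$$\mathcal R\asymp\begin{cases}(M/K)^{(1+\alpha)/2},&\text{shape thin at zero, }0<\alpha<1,\\[2pt] (M^\theta/K)^{(1+\alpha)/2}+M/K,&\text{geometric delays, }\sqrt5-2<\alpha<1.\end{cases}$$

## 6 Concluding Remarks

In the setting of Section 3, the average delay does not determine the excess risk. Within the Gamma family, the exponent of $M$ in the effective delay $D$ equals $1$ for every shape above one. At shape one it is less than $2/3$, for every $\alpha\in(0,1)$.

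We have not determined the exact geometric exponent for $\alpha\le\sqrt5-2$. It lies between $\theta$ and $2/(3+\alpha)$, which differ by $\frac{2\alpha(1-\alpha)}{(3+\alpha)(3+5\alpha)}<0.03$. Extending Theorem 2(a) to projected ASGD would need a further idea, because projected steps cannot be reordered.

## A Background Knowledge

### A.1 Useful Inequalities

For $x,a,b\ge0$, considering the cases $x\le2a$ and $x>2a$ shows that

$$x\le a+bx^\alpha\quad\Longrightarrow\quad x\le2a+(2b)^{1/(1-\alpha)}. \tag{A.1}$$

Almost surely $f(w^*;z)=0$, and hence $\nabla f(w^*;z)=0$. Therefore $\|\nabla f(w;z)\|\le\|w-w^*\|^\alpha$ and $f(w;z)\le\|w-w^*\|^{1+\alpha}$. The quantity $\rho_k=\max_{t\le k}\|w_t-w^*\|$ satisfies $\rho_k\le1+\eta k\rho_k^\alpha$, so

$$\rho_k\le2+(2\eta k)^{1/(1-\alpha)}. \tag{A.2}$$

In particular, if $\eta\le1/M$, all losses and gradients up to time $2M$ are $\lesssim1$.

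A non-negative function with $(\alpha,1)$-Hölder gradient satisfies $\|\nabla f\|\le(1+1/\alpha)^{\alpha/(1+\alpha)}f^{\alpha/(1+\alpha)}$ [1, Lemma A.4]. Since $F_{\mathcal S}(w_1)\le1$ and $\tau_k$ is independent of the past, we also have $\sum_{k\le K}\mathbb EF_{\mathcal S}(w_{k-\tau_k})\le K\varepsilon$. Put $\Gamma_k^2=\frac1n\sum_i\|\nabla f(w_k;z_i)\|^2\ge\|g_k\|^2$. Jensen's inequality gives

$$\frac1K\sum_{k=1}^K\mathbb E\big[\Gamma_k^2+\|h_k\|^2+\|v_k\|^2\big]\lesssim\sigma^2 . \tag{A.3}$$

If $\nu$ is a sum of independent Bernoulli variables with $\mathbb E\nu\le\mu$, then for $b>0$,

$$\mathbb E\nu^b\le C_b\big(\mu^b+\mu^{\min\{b,1\}}\big). \tag{A.4}$$

This is Jensen's inequality for $b\le1$ and Rosenthal's inequality for $b>1$.

### A.2 Proof of Lemma 1

Let $U$ count the indices absent from $i_1,\dots,i_K$, and put $q_0=4^{-c_0-1}$. Then $\mathbb EU=n(1-1/n)^K\ge4q_0n$. Changing one $i_k$ changes $U$ by at most one, so McDiarmid's inequality gives

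$$\mathbb P(U<2q_0n)\le\exp(-8q_0^2K/c_0^2). \tag{A.5}$$

Given the indices and delays, $\bar w$ is independent of the undrawn examples. As the losses are non-negative, $\mathbb EF_{\mathcal S}(\bar w)\ge\mathbb E[\frac UnF(\bar w)]$. By (A.2), $F(\bar w)\lesssim K^{(1+\alpha)/(1-\alpha)}$ almost surely. Splitting on the event in (A.5) proves the lemma. ∎

## B Proof of the Upper Bounds (Section 4)

We condition on $\mathcal S$ and write $G=F_{\mathcal S}$ and $\xi_k=h_k-v_k$.

### B.1 Proof of Lemma 2

Since $v_k=\sum_{j\ge0}\mathbb P(\tau_1=j)g_{k-j}$, we have $p_{k+1}-p_k=g_k-v_k$. Thus $\tilde w_k=w_k-\eta p_k$ satisfies

$$\tilde w_{k+1}=\tilde w_k-\eta(g_k+\xi_k),\qquad\|\tilde w_1-w^*\|\le1+\eta M\le2 .$$

Convexity gives $\langle g_k,w_k-w^*\rangle\ge G(w_k)$, so

$$\mathbb E\|\tilde w_{k+1}-w^*\|^2\le\mathbb E\|\tilde w_k-w^*\|^2-2\eta\,\mathbb EG(w_k)+2\eta^2\mathbb E\langle g_k,p_k\rangle+\eta^2\mathbb E\big[\|g_k\|^2+\|h_k\|^2\big].$$

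Sum over $k$, divide by $2\eta K$, and use (A.3) and $M/K\le1/(\eta K)$. ∎

### B.2 Proof of Theorem 1

For $D\ge1$ and $u=(\eta D)^{1/(1-\alpha)}$, the bound (2) follows from

$$Q\lesssim\frac1{\eta K}+u^{1-\alpha}\sigma^2+(u^{1-\alpha}\sigma)^{1+\alpha}+u\sigma . \tag{B.1}$$

Indeed, $\eta\sigma^2\le u^{1-\alpha}\sigma^2$. The last three terms have the form $(u^{1+\alpha})^{1-r}\varepsilon^r$, with $r=\frac{2\alpha}{1+\alpha}$, $\alpha$ and $\frac\alpha{1+\alpha}$ respectively. Each $r$ is less than one, so Lemma 2 and Young's inequality give $\varepsilon\lesssim1/(\eta K)+u^{1+\alpha}$. Convexity and Lemma 1 then give (2).

To prove (B.1) for $D=M$, use $2\langle g_k,g_{k-j}\rangle\le\|g_k\|^2+\|g_{k-j}\|^2$ and $\sum_k\|g_{k-j}\|^2\le j+\sum_k\|g_k\|^2$. These give

$$Q\lesssim\eta M\sigma^2+\eta\,\mathbb E\tau_1^2/K .$$

Since $\mathbb E\tau_1^2\lesssim M^2$ and $\eta M\le1$, the last term is $\lesssim1/(\eta K)$. ∎

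### B.3 Proof of Lemma 3 (exchanging stale gradients)

Put $\lambda=M^{1/(3+5\alpha)}$, so that $M^\theta=\lambda^{2+2\alpha}$. Let $\ell$ be the largest power of two not exceeding $\lambda^{2+4\alpha}$. Then $\sqrt M/2\le\ell\le M$.

By (A.2), the terms with $k<\ell$ contribute $\lesssim\eta M\ell/K\le M/K$. Now fix $\ell\le k<K$ and put $k_0=k-\ell+1$.

**Step 1: an i.i.d. representation.** For $k-2\ell<t\le k$, set $\chi_t=1$ if $t\ge k_0$ and $t-\tau_t\le k_0$. Set $\chi_t=0$ otherwise. For $t\ge k_0$ we have $\mathbb P(\chi_t=0)\le\ell/M$.

Draw independent copies $(\tau_t',i_t')$ of $(\tau_1,i_1)$, and put

$$a_t=\nabla f(w_{k_0-\tau_t'};z_{i_t'}).$$

Given $\chi_t=1$, the read time $t-\tau_t$ has the law of $k_0-\tau_t'$, because the delays are memoryless. We may therefore take $h_t=a_t$ whenever $\chi_t=1$, without changing the law of the run. The other $a_t$ are unused.

Let $\mathcal G$ be generated by $\mathcal F_{k_0}$ and $(\tau_t,i_t)_{k_0\le t\le k}$. Given $\mathcal G$, the $a_t$ are i.i.d. with mean $v_{k_0}$ and second moment

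$$\zeta^2=\mathbb E[\|h_{k_0}\|^2\mid\mathcal F_{k_0}].$$

The variable $\zeta$ is independent of $(\tau_t)_{t\ge k_0}$. Define $\gamma_t=\mathbb E\langle g_{k+1},v_{k_0}-a_t\rangle$. The event $\chi_t=0$ contributes nothing to this expectation. In particular, $\gamma_t=0$ for $t<k_0$.

**Step 2: reduction to $\gamma_k$.** Let $(\chi',h')$ be a conditionally independent copy of $(\chi_k,h_k)$, given the run before step $k$. Then

$$I_k=\mathbb E\langle\nabla G(w_k-\eta h_k),h'-h_k\rangle .$$

The event $\chi_k=\chi'=1$ contributes $\mathbb P(\chi'=1)\gamma_k$. Its complement $\mathcal N$ is symmetric in the two copies, so it contributes

$$\tfrac12\mathbb E\big[1_{\mathcal N}\langle\nabla G(w_k-\eta h_k)-\nabla G(w_k-\eta h'),h'-h_k\rangle\big]\le\eta^\alpha\mathbb E\big[1_{\mathcal N}\|h'-h_k\|^{1+\alpha}\big].$$

Each value of the delay has probability at most $1/M$. Hence

$$I_k\lesssim|\gamma_k|+\frac{\eta^\alpha}M\Big(\ell\,\mathbb E\|h_k\|^{1+\alpha}+\sum_{j=0}^{\ell-1}\mathbb E\Gamma_{k-j}^{1+\alpha}\Big). \tag{B.2}$$

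**Step 3: dyadic decomposition.** Let $\bar\gamma_j$ be the average of $\gamma_t$ over $k-j<t\le k$, and put $Y_j=\sum_{k-j<t\le k}(a_{t-j}-a_t)$. Then

$$\bar\gamma_j-\bar\gamma_{2j}=\frac1{2j}\mathbb E\langle g_{k+1},Y_j\rangle,\qquad\bar\gamma_\ell=\frac1\ell\mathbb E\langle g_{k+1},Y_\ell\rangle .$$

Since $\gamma_k=\bar\gamma_1$,

$$|\gamma_k|\le\sum_{j=1,2,4,\dots,\ell}\frac1j\big|\mathbb E\langle g_{k+1},Y_j\rangle\big|. \tag{B.3}$$

**Step 4: one exchange.** Fix such a $j$ and a $\mathcal G$-measurable set $\mathcal T\subseteq\{k-j+1,\dots,k\}$. Exchange $a_t$ with $a_{t-j}$ for all $t\in\mathcal T$. Denote the new sequence by $a'$ and the resulting run by $w'$.

The exchange preserves the law given $\mathcal G$ and changes the sign of $Y=\sum_{t\in\mathcal T}(a_{t-j}-a_t)$. Therefore

$$\mathbb E[\langle g_{k+1},Y\rangle\mid\mathcal G]=\tfrac12\mathbb E[\langle\nabla G(w_{k+1})-\nabla G(w'_{k+1}),Y\rangle\mid\mathcal G]. \tag{B.4}$$

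Define

$$H=\eta\max_r\Big\|\sum_{t\le r}\chi_t(a_t-a_t')\Big\|,\qquad Z=\sum_{t\in\mathcal T}(\chi_t-\chi_{t-j})(a_t-a_{t-j}),\qquad\Delta=\max_{r\le k+1}\|w_r-w_r'\|.$$

Here $Z$ equals the full sum $\sum_t\chi_t(a_t-a_t')$. Within each of the two blocks of length $j$, the summands are conditionally independent and centered. Doob's inequality, applied to each block, gives $\mathbb E[H^2\mid\mathcal G]\lesssim\eta^2j\zeta^2$. Both $Y$ and $Z$ have conditional second moment at most $2|\mathcal T|\zeta^2$.

Let $\nu$ count the steps $t\in[k_0,k]$ with $t>k-2j$ and $\tau_t<2j$. It is a sum of independent Bernoulli variables with mean at most $4j^2/M$. The two runs agree up to time $k-2j+1$. So among the steps with $\chi_t=0$, only those counted by $\nu$ can differ between the runs, each by at most $\eta\Delta^\alpha$. Thus

$$\Delta\le H+\eta\nu\Delta^\alpha,\qquad\|w_{k+1}-w_{k+1}'\|\le\eta\|Z\|+\eta\nu\Delta^\alpha .$$

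By (A.1),

$$\|w_{k+1}-w_{k+1}'\|\lesssim\eta\|Z\|+\eta\nu H^\alpha+(\eta\nu)^{1/(1-\alpha)} .$$

Insert this in (B.4), using Hölder continuity and the Cauchy–Schwarz and Jensen inequalities. We do so for two sets:

- the set of $t$ with $\chi_t=\chi_{t-j}$, for which $Z=0$;
- its complement, whose size we call $n_j$.

With $b=\alpha/(1-\alpha)$, adding the two bounds gives

$$\big|\mathbb E[\langle g_{k+1},Y_j\rangle\mid\mathcal G]\big|\lesssim\eta^\alpha(\zeta\sqrt{n_j})^{1+\alpha}+\zeta\sqrt j\,\Big[(\eta\nu)^\alpha(\eta\zeta\sqrt j)^{\alpha^2}+(\eta\nu)^b\Big]. \tag{B.5}$$

**Step 5: summing the scales.** For $j<\ell$, both blocks lie in $[k_0,k]$. Since $n_j$ is an integer, $\mathbb En_j^{(1+\alpha)/2}\le\mathbb En_j\le2j\ell/M$. For $j=\ell$ we use $n_\ell\le\ell$.

The variable $\zeta$ is independent of $(n_j,\nu)$ and appears in (B.5) only to powers at most two. Combine (B.2), (B.3) and (B.5), and average over $k$ using (A.3) and (A.4):

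$$\begin{aligned}\frac1K\sum_{k=\ell}^{K-1}I_k\lesssim{}&\eta^\alpha\sigma^{1+\alpha}\Big[\ell^{\frac{\alpha-1}2}+\frac\ell M\log(2\ell)\Big]\\&+\sum_{j=1,2,4,\dots,\ell}\frac\sigma{\sqrt j}\Big[\Big(\frac{\eta j^2}M\Big)^{\alpha}(\eta\sigma\sqrt j)^{\alpha^2}+\eta^b\Big(\frac{j^2}M\Big)^{b}+\eta^b\Big(\frac{j^2}M\Big)^{\min\{b,1\}}\Big].\end{aligned}$$

The logarithmic term is absorbed, because $\ell/M\asymp\ell^{(\alpha-1)/2}\lambda^{-2\alpha^2}$.

The three powers of $j$ in the sum are $(\alpha^2+4\alpha-1)/2$, $2b-\frac12$ and $2\min\{b,1\}-\frac12$. All are positive when $\alpha>\sqrt5-2$. This is the only use of that hypothesis. The sum is therefore dominated by $j=\ell$, where $\ell^2/M\ge1/4$.

Put $x=(\eta\sigma\sqrt\ell)^\alpha$ and $y=(\eta\ell^2/M)^b$. At $j=\ell$, the first term in the last bracket is $x^\alpha y^{1-\alpha}\le x+y$, and the other two are $\lesssim y$. Hence

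$$\frac{\eta M}K\sum_{k=\ell}^{K-1}I_k\lesssim\frac{\eta M\sigma}{\sqrt\ell}(x+y).$$

Finally,

$$M\ell^{\frac{\alpha-1}2}\asymp\lambda^{2(1+\alpha)^2}=M^{\theta(1+\alpha)},\qquad\frac M{\sqrt\ell}\Big(\frac{\ell^2}M\Big)^b\asymp\lambda^{\frac{2+2\alpha}{1-\alpha}}=M^{\frac\theta{1-\alpha}} .$$

So the two terms have order $(u^{1-\alpha}\sigma)^{1+\alpha}$ and $u\sigma$. ∎

### B.4 Proof of Theorem 2

Set $v_0=g_1$. For geometric delays, $p_k=(M-1)v_{k-1}$ and $v_k-v_{k-1}=(g_k-v_{k-1})/M$. It suffices to prove (B.1).

**(a)** By convexity, $\eta\langle g_{k+1},h_k\rangle\le G(w_k)-G(w_{k+1})$. Summing gives

$$Q\le\frac{M-1}K\Big(\eta\|g_1\|^2+G(w_1)+\eta\sum_{k<K}I_k\Big).$$

Lemma 3 now yields (B.1) with $D=M^\theta$.

**(b)** Let $j=\lceil M^{2/(3+\alpha)}\rceil\le2M^{2/3}$. By (A.2), the terms with $k\le j$ contribute $\lesssim M/K$ to $Q$. For $k>j$, put

$$N_k=\sum_{t=k-j}^{k-1}\xi_t,\qquad V_k=j\sum_{t=k-j+1}^{k-1}\|v_t-v_{t-1}\| .$$

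By (A.3), $\frac1K\sum_k\mathbb E\|N_k\|^2\lesssim j\sigma^2$ and $\frac1K\sum_k\mathbb EV_k^2\lesssim j^4\sigma^2/M^2\lesssim j\sigma^2$. Since $w_{k-j}-w_k=\eta\sum_{t=k-j}^{k-1}(v_t+\xi_t)$, convexity gives

$$\eta j\langle g_k,v_{k-1}\rangle\le G(w_{k-j})-G(w_k)+\eta\|g_k\|V_k-\eta\langle g_k,N_k\rangle .$$

The differences of $G$ sum to at most $\sum_{k\le j}G(w_k)\lesssim j$.

The point $\hat w=w_{k-j}-\eta jv_{k-j}$ is $\mathcal F_{k-j}$-measurable, so $\mathbb E\langle\nabla G(\hat w),N_k\rangle=0$. Moreover, $\|g_k-\nabla G(\hat w)\|\le\eta^\alpha(\|N_k\|+V_k)^\alpha$. Thus

$$Q\lesssim\frac MK+\eta j\sigma^2+Mj^{\frac{\alpha-1}2}(\eta\sigma)^{1+\alpha}.$$

As $Mj^{(\alpha-1)/2}\le j^{1+\alpha}$, this is (B.1) with $D\asymp j$. ∎

## C Proof of the Lower Bounds (Section 5)

For $u>0$ and $a\le0\le b$, define $\phi_{u;a,b}$ by

$$\phi_{u;a,b}(0)=0,\qquad\phi_{u;a,b}'(t)=u^\alpha\operatorname{clip}(t/u;a,b).$$

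This function is convex and non-negative. Its derivative is $\alpha$-Hölder with constant $(b-a)^{1-\alpha}$.

If losses on separate blocks of coordinates are added, (1) runs separately on each block and the risks add. It therefore suffices to give a bounded number of problems, none depending on $\eta$, such that each $\eta$ fails on one of them. Hölder constants and radii of order one also suffice. Rescaling to $\beta=R=1$ changes errors and learning rates only by constant factors.

### C.1 Proof of Lemma 4

**(a)** Take $f=\delta\phi_{1;0,1}$ and $w_1=1$, with $\delta=\min\{1,1/(2\eta_0K)\}$. Each step moves by at most $\eta\delta$. Hence $\bar w\ge1/2$ and $F(\bar w)\ge\delta/8$.

**(b)** Take $f=\phi_{1;-(1-\delta),\delta}$ and $w_1=-1$, with $\delta=M/(64K)$. Each of the first $\lceil M/2\rceil$ steps independently has $t-\tau_t\le1$ with probability at least $1/2$. For large $M$, with probability at least $1/2$, at least $M/8$ of them do.

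Each such step moves up by $\eta(1-\delta)\ge3\eta/4$, and no step moves down by more than $\eta\delta$. At least half of the iterates come after these steps, so

$$\bar w\ge-1+\frac{3\eta M}{64}-\eta\delta K=-1+\frac{\eta M}{32}\ge\frac{\eta M}{64}\ge1 .$$

Thus $F(\bar w)\ge\delta\bar w/2\gtrsim\eta M^2/K$. ∎

### C.2 Proof of Theorem 3

Lemma 4 with $\eta_0=64/M$ gives the lower bound $M/K$ for all $\eta$. It remains to obtain the other term.

**Construction.** Let $\lambda=M^{1/(3+5\alpha)}$ and let $q_0$ be as in Appendix A.2. Set

$$\ell=\lceil\lambda^{2+4\alpha}\rceil,\qquad m=\lceil2\ell/q_0\rceil,\qquad N=6m^2/M,\qquad B=\kappa\lambda^{1+\alpha}.$$

Since $NB/\ell\asymp\kappa$, we can fix a constant $\kappa\in(0,1]$ with $NB/\ell\le1/2$. For large $C$, we have $B\ge4$ and $m\le M$. Further set

$$d=2K,\qquad b_1=d^{-1/2},\qquad\mu=b_1/B,\qquad u=Bb_1/4,\qquad\varepsilon_0=u^{1+\alpha}.$$

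Then $\varepsilon_0\asymp(M^\theta/K)^{(1+\alpha)/2}$ and $\varepsilon_0\le u\le\sqrt{M/K}$.

Define a smoothed mean of the $\ell$ largest coordinates of $w\in\mathbb R^d$:

$$\psi(w)=\max\Big\{\langle\pi,w\rangle-\frac{\mu\ell}2\|\pi\|^2:\ \pi\in[0,1/\ell]^d,\ \sum_j\pi_j=1\Big\}.$$

The function $\psi$ is convex. Its gradient is the maximizer $\pi(w)$, which is $1/(\mu\ell)$-Lipschitz and has norm at most $\ell^{-1/2}$. By the optimality conditions, there is a threshold $\vartheta=\vartheta(w)$ with

$$\pi_j(w)=\ell^{-1}\operatorname{clip}\big((w(j)-\vartheta)/\mu;0,1\big). \tag{C.1}$$

Let $z$ be uniform on $\{1,\dots,d\}$, and put

$$f(w;z)=\phi\big(B\psi(w)-w(z)\big),\qquad\phi=\phi_{u;0,1},\qquad w_1=(b_1,\dots,b_1).$$

This loss is convex and non-negative. Since $\psi(0)\le0$, it vanishes at $w^*=0$, and $\|w_1\|=1$.

The gradient is $\phi'(\cdot)(B\pi(w)-e_z)$, where $e_z$ is a coordinate vector. As $B\le\sqrt\ell$, the second factor has norm at most $2$. For two points at distance $r$, the gradients therefore differ by at most

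$$2(2r)^\alpha+\frac{u^\alpha B}{\sqrt\ell}\min\Big\{2,\frac r{\mu\sqrt\ell}\Big\}\le4r^\alpha+2B^{1+2\alpha}\ell^{-\frac{1+\alpha}2}r^\alpha\le6r^\alpha .$$

**Fresh coordinates.** Call a coordinate *fresh* at time $k$ if it differs from $z_{i_t}$ for all $t<k$. For $k\le K$, at least $K$ coordinates are fresh. By (C.1) and induction, they share the same value $b_t$ at each time $t\le k$. Their weights in $\pi(w_t)$ are equal, and hence at most $1/K$.

Call $w_k$ *covered* if at least $\ell$ of its coordinates are at least $b_k+\mu$. In that case fresh coordinates have weight zero. Otherwise $\vartheta<b_k$, and the weights in (C.1) would sum to more than one.

If $\ell$ coordinates of a point $w$ share a value $b\ge b_1/2$, then $\psi(w)\ge b-\mu/2$. For every $z$ with $w(z)=b$, this gives

$$B\psi(w)-w(z)\ge(B-1)b-b_1/2\ge u. \tag{C.2}$$

**A likely event.** Consider the following conditions.

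1. At most $20M$ steps have $t-\tau_t\le m$.
2. Any $m$ consecutive steps among the first $K$ include at least $\ell$ whose example is a fresh coordinate.
3. Any $m$ consecutive steps among the first $K$ include at most $N$ with $\tau_t<m$.

The count in condition 1 has mean at most $m+M\le2M$. So that condition fails with probability at most $1/10$.

While at least $2q_0n$ indices are undrawn, a step draws a new index with conditional probability at least $2q_0$. Its example is then uniform, and so is fresh with probability at least $1/2$. By (A.5) and Chernoff's bound, condition 2 fails with probability at most $e^{-\Omega(K)}+Ke^{-\ell/4}$.

Each count in condition 3 has mean at most $N/6$. So that condition fails with probability at most $K2^{-N}$.

Since $\ell,N\ge M^{1/3}\ge C^{1/3}\ln K$, all three conditions hold with probability at least $1/2$.

**The dynamics.** Assume the three conditions, and let

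$$\frac1{4K\varepsilon_0}\le\eta\le\frac1{320M\varepsilon_0}. \tag{C.3}$$

We show by induction on $k\le K$ that $b_k\ge b_1/2$, and that $w_k$ is covered if $k>m$.

By the induction hypothesis, only steps with $t-\tau_t\le m$ have lowered the fresh coordinates. Each lowers them by at most $\eta u^\alpha B/K$. Condition 1 and (C.3) give

$$b_k\ge b_1-20M\eta u^\alpha B/K\ge b_1/2 .$$

Now let $k>m$, and take a step $t\in[k-m,k)$ whose example $j$ is fresh. Inequality (C.2) applies at the iterate that this step reads, so $\phi'=u^\alpha$ there. Hence $w_{t+1}(j)-b_{t+1}=\eta u^\alpha$.

A later step that reads a time at most $t$ gives $j$ the same weight as the fresh coordinates, so it cannot reduce this gap. Any other step before $k$ has delay less than $m$ and reduces the gap by at most $\eta u^\alpha B/\ell$. Condition 3 and (C.3) give

$$w_k(j)-b_k\ge\eta u^\alpha(1-NB/\ell)\ge\eta u^\alpha/2\ge\frac1{8Ku}=\mu .$$

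Condition 2 supplies $\ell$ distinct such coordinates. So $w_k$ is covered, which completes the induction.

The coordinates that are fresh at time $K$ make up at least half of all coordinates. In $\bar w$ they share a value of at least $b_1/2$. By (C.2), $F(\bar w)\ge\phi(u)/2=\varepsilon_0/4$.

**Other learning rates.** Below the range (C.3), Lemma 4(a) with $\eta_0=1/(4K\varepsilon_0)$ gives error $\gtrsim\varepsilon_0$. Above it, $\eta\ge64/M$ because $\varepsilon_0\le C^{-1/2}$. Lemma 4(b) then gives error $\gtrsim M/(K\varepsilon_0)\ge\varepsilon_0$.

Adding the three one-dimensional problems to this construction proves the theorem. ∎

### C.3 Proof of Theorem 4

**Construction.** Put $a=b^{-2/(s-1)}$. As $b\to\infty$, thinness at zero gives $\mathbb P(X\notin[a,b])=o(a/b)$. Fix $b>1$ so large that, with $A=200b/a$,

$$\mathbb P(X\notin[a,b])\le\frac1{8(A+1)} .$$

Let $m=\lfloor a\Lambda\rfloor$ and $T=\lceil b\Lambda\rceil$. For large $C$, we have $m\ge8$, $Am\ge100T$ and $K\ge30T$. Set

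$$u=\sqrt{M/K},\qquad\eta_0=8(A+1)u^{1-\alpha}/m .$$

For $\eta\le\eta_0$, Lemma 4(a) gives error $\gtrsim u^{1+\alpha}$.

For $\eta\ge\eta_0$, take $f=\phi_{u;-A,1}$ and $w_1=u$. With $y_k=w_k/(\eta u^\alpha)$ and $\omega=u^{1-\alpha}/\eta$, the recursion becomes

$$y_{k+1}=y_k-\operatorname{clip}(y_{k-\tau_k}/\omega;-A,1),\qquad y_1=\omega .$$

Here $(A+1)\omega+1\le m/4$, and no step lowers $y$ by more than one.

**A likely event.** Call step $t$ *typical* if $\tau_t\in[m,T]$. Consider the following conditions for all $k\le K$, letting the recursion continue past $K$.

1. At most $m/(4(A+1))$ steps in $[k,k+m)$ are not typical.
2. At least $m/4$ steps have $\tau_t\le T$ and $t-\tau_t\in[k+m/2,k+m]$.

Both counts are sums of independent Bernoulli variables. Their means are at most $m/(8(A+1))$ and at least $7m/16$, respectively. Since $m\gtrsim M\ge C\ln^3K$, Chernoff's bound and a union bound show that all these conditions hold with probability at least $1/2$. Assume that they do.

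**One cycle.** Call $k$ a *landing* if $y_t\ge\omega$ for all $t\in[k-T,k]$ and $y_k\le\omega+1$. Time $1$ is a landing.

After a landing $k$, each typical step in $[k,k+m)$ reads a time in $[k-T,k]$ and so moves down by one. By condition 1,

$$y_{k+i}\le\omega+1-i+m/4\le-A\omega\qquad(m/2\le i\le m).$$

By condition 2, at least $m/4$ steps before $k'=k+m+T+1\le k+3T$ read these iterates. Each moves up by $A$. Therefore

$$y_t\ge-3T\quad(k\le t\le k'),\qquad y_{k'}\ge Am/4-3T\ge22T .$$

Let $k''$ be the first time after $k'$ with $y_{k''}\le\omega+1$. Then $y_t\ge\omega$ on $[k',k'']$ and $k''-k'\ge21T$. So $k''$ is again a landing.

Suppose $y$ first falls below $T$ within $[k',k'')$ at time $t_0$. Then $t_0\ge k'+21T$, so every typical step from $t_0$ until $k''$ moves down by one. By condition 1, each full block of $m$ steps lowers $y$ by at least $3m/4$. Hence this final phase lasts at most $4T/3+m\le3T$ steps.

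**Averaging.** Consider the sum of $y_t-T$ over a cycle $[k,k'')$. Its negative terms total at least $-3T\cdot4T-3T\cdot T=-15T^2$. The first $10T$ times from $k'$ have $y_t\ge12T$ and contribute at least $110T^2$.

Every complete cycle therefore has a non-negative sum. A cycle truncated at time $K$ has sum at least $-15T^2$. It follows that

$$\frac1K\sum_{k=1}^Ky_k\ge T-\frac{15T^2}K\ge\frac T2\ge\omega .$$

Thus $\bar w\ge u$ and $F(\bar w)\ge u^{1+\alpha}/2$. Adding the two one-dimensional problems proves the theorem. ∎

## D Contributions and Limitations

### D.1 Contributions

The table compares results for low-noise convex losses with Hölder gradients and $K\asymp n$. Our rows use the best constant learning rate and assume $C\ln^3K\le M\le K/C$.

| Source | Delays | Upper bound | Lower bound |
|---|---|---|---|
| [1], projected | Average $\bar\tau\le K^{\min\{1/3,\,\alpha/(3-2\alpha)\}}$ | $\bar\tau^{-1/2}+n^{-(1+\alpha)/2}$ | None |
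| Theorems 1 and 4 | I.i.d., thin at zero | $(M/n)^{(1+\alpha)/2}$ | Matching |
| Theorems 2(a) and 3 | Geometric, $\alpha>\sqrt5-2$ | $(M^\theta/n)^{(1+\alpha)/2}+M/n$ | Matching |
| Theorems 2(b) and 3 | Geometric, $0<\alpha\le\sqrt5-2$ | $(M^{2/(3+\alpha)}/n)^{(1+\alpha)/2}+M/n$ | $(M^\theta/n)^{(1+\alpha)/2}+M/n$ |

### D.2 Limitations

**Algorithm.** The results concern recursion (1), whereas [1] also allows projections and arbitrary delay sequences. The lower bounds do not cover methods that discard or reweight stale gradients.

**Delays.** Independent delays idealize a real pool of workers. Shapes that are neither exponential nor thin at zero are covered only by Theorem 1. The constants in Theorem 4 deteriorate as $s$ approaches one.
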